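\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\FF}{\mathcal F}
\newcommand{\II}{\mathcal I}
\newcommand{\hg}{\widehat\gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\xb}{\bm x}
\newcommand{\gb}{\bm g}
\newcommand{\tb}{\bm t}
\newcommand{\thb}{\bm\theta}
\newcommand{\tod}{\overset{d}{\to}}

\title{Minimax bias-corrected empirical likelihood inference for the tail index\\ under unknown higher-order parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
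The bias-corrected empirical likelihood ratio of Liang and Nolde for the tail index has a chi-squared limit when the bias is already negligible. We remove this condition. The bias may consist of $p$ power terms whose coefficients and exponents are all unknown, and it may be much larger than the standard error. Only an upper bound $\rho_c<0$ on the exponents is used. The correction is obtained from the value of a small matrix game formed from least squares estimators. With it, chi-squared critical values are valid uniformly over the model, and the worst-case coverage converges to the nominal level. The interval based on $k$ log-spacings has relative length asymptotic to $2z_{1-\alpha/2}(1-1/\rho_c)^{2p}/\sqrt k$. We prove that this is the minimax length, including the constant, which had not been determined even for $p=1$.
\end{abstract}

\section{Introduction}

Extrapolation from heavy-tailed data rests on the tail index, and a statement about a rare event is only as reliable as the confidence interval for this parameter. Such intervals are computed from the largest observations. Using more of them shortens the interval but introduces a bias, whose size and shape are unknown. In this paper we determine how short an interval can be if it has to remain valid under a bias of power type, and we attain that length by empirical likelihood (EL).

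Suppose that $X_1,\ldots,X_n$ are independent with a common distribution function $F$ such that
\begin{equation}\label{rv}
F^{-1}(1-1/x)=x^{\gamma}L(x),\qquad x>1,
\end{equation}
where $\gamma=\gamma(F)>0$ is the tail index and $L$ is slowly varying. Let $X_{n,1}\le\dots\le X_{n,n}$ be the ordered sample, let $k=k_n\to\infty$ with $k/n\to0$, and put
\[
Y_j=j(\log X_{n,n-j+1}-\log X_{n,n-j}),\qquad u_j=\frac j{k+1},\qquad j=1,\ldots,k.
\]
The average of the $Y_j$ is the estimator of \citet{Hill}, and \citet{LuPeng} obtained intervals by applying EL to this average. Its bias is commonly described by the following assumption.

\medskip
\noindent\textbf{Condition $(R_L)$}: For some $\rho<0$ and some function $h(x)\to0$, we have $\log\{L(tx)/L(x)\}\sim h(x)(t^\rho-1)/\rho$ as $x\to\infty$, for each $t>1$.
\medskip

The mean of $Y_j$ is then modelled as $\gamma+b_{n,k}u_j^{-\rho}$, where $b_{n,k}=h((n+1)/(k+1))$ \citep{Beirlant,FH}. \citet{LN} replace $\rho$ by a canonical value $\rho_c<0$ and apply EL to the normal equations of this regression. Write
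\[
s=1-1/\rho_c .
\]
Their Theorems 2.1 and 2.2 state that the resulting estimator is asymptotically normal with variance $s^2\gamma^2/k$ and that the EL ratio has a $\chi_1^2$ limit, provided $k^{1/2+\delta}b_{n,k}=O(1)$ for any $\delta>0$. This hypothesis forces $\sqrt k\,b_{n,k}\to0$, in which case the Hill estimator needs no correction.

A non-negligible bias can be removed with an external estimate of $\rho$ \citep{GM,FGH,CGP}, but the guarantees are then pointwise in $F$. The uniformly valid intervals of \citet{Drees}, \citet{CK} and \citet{SW} use a bound on the size of the bias. Without such a bound, the difficulty is that the $k$ log-spacings do not determine $\rho$ consistently while $\sqrt k\,b_{n,k}$ stays bounded.

The closest work is that of \citet{Zhou}. For one power term with exponent in a known range, Zhou constructs uniformly valid sets of length $O_p(k^{-1/2})$, as unions of intervals over the exponents that pass a pretest. Further terms are allowed if their exponents are multiples of the first. For the Gaussian limit of a finite array of estimators, Theorem~8 of that paper gives the minimax length as the standardized bias tends to infinity. Whether the same length can be achieved over the whole parameter space is left open.

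We answer this question affirmatively for the full problem, in which the data are not first reduced to an array, and we do so for any number $p$ of unrelated unknown exponents. If the exponents are at most $\rho_c$, the minimax relative length is asymptotic to $2z_{1-\alpha/2}s^{2p}/\sqrt k$, where $z_{1-\alpha/2}$ is the standard normal quantile. An EL interval with the usual $\chi^2_1$ critical value has this length, without a pretest or a bound on the standardized bias. The estimator and the ratio of \citet{LN} are a special case of the construction.

Two facts drive the result. First, the intercepts of a suitable nested sequence of regressions behave like a Brownian motion plus a sum of alternating geometric sequences. Second, those sequences can be eliminated by a function that is nondecreasing in each intercept, and a reflection argument shows that such a function is no more variable than the last intercept.

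Several ingredients are classical. Eliminating geometric terms is the idea of \citet{Aitken} and \citet{Shanks}, and our function is a monotone version of their transformations. The kernel calculation is the one behind the M\"untz distance formula \citep{BE}, which \citet{Zhou} also uses. The reflection argument is a variant of mirror coupling \citep{LR}, and was suggested by the inductive proof of the intersection theorem of \citet{Katona}. The lower bound combines the white noise limit of \citet{Drees} with the identity of \citet{Pratt}, and extends the large-bias argument of \citet{Zhou} to several exponents. The main new step is the matching upper bound.

Section~\ref{s.method} defines the procedure and states the main theorems. Section~\ref{s.comp} gives a data-driven canonical value and compares the available intervals. Section~\ref{s.concl} concludes, and the Appendix contains the proofs.

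\section{Methodology}\label{s.method}

Fix $\rho_c<0$ and an integer $m\ge0$, the order of the correction. Write $m=2p+d$ with $d\in\{0,1\}$. The model has $p$ terms with unknown exponents and, when $m$ is odd, one further term with exponent $\rho_c$. Thus $m$ is the number of nuisance parameters. Let $x_n=n/k$, and let $\eps_n\to0$ be any sequence with $\sqrt k\,\eps_n\to\infty$. The procedure does not use $\eps_n$.

\medskip
\noindent\textbf{Condition $(R_m)$}: $F$ satisfies \eqref{rv}, $L$ is positive on $[x_n/2,\infty)$, and
\begin{enumerate}
\item[(i)] $|\log\{L(tx)/L(x)\}|\le\gamma\eps_n(\log t+1/k)$ for all $x\ge x_n/2$ and $t\ge1$;
\item[(ii)] there are real $b_0,\ldots,b_p$, with $b_0=0$ if $m$ is even, and $\rho_1,\ldots,\rho_p\le\rho_0:=\rho_c$ such that
\[
\sup_{t\ge1}\Big|\log\frac{L(tx_n)}{L(x_n)}-\sum_{i=0}^pb_i\frac{t^{\rho_i}-1}{\rho_i}\Big|\le\frac{\gamma\eps_n}{\sqrt k}.
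\]
\end{enumerate}

Let $\FF_n$ be the class of all such $F$, with $\gamma$ ranging over $(0,\infty)$. Part (i) is a quantitative form of slow variation. Part (ii) asks only that the remainder after the power terms be negligible. The quantities $\sqrt k\,b_i$ may vanish, stay bounded or diverge. The exponents may be arbitrarily close to each other and have no lower bound.

\begin{rmk}\label{r.class}
Consider a fixed $F$, and let $\eps_n\to0$ slowly enough. Part (i) follows from the von Mises condition $xL'(x)/L(x)\to0$. Under $(R_L)$, $|h|$ is regularly varying and the error in $(R_L)$ is $o(|h(x)|)$ uniformly in $t\ge1$ \citep[Appendix B.2]{dHF}. Hence (ii) holds for $m\ge2$ if $\rho\le\rho_c$ and $\sqrt k\,b_{n,k}=O(1)$. It holds for all $m$ and $\rho$ if $\sqrt k\,b_{n,k}\to0$, and (i) holds without any smoothness if $kb_{n,k}\to0$. The hypothesis of \citet{LN}, used with $\delta=1$, therefore implies $(R_m)$ for every $m$. If that hypothesis is imposed for only one small $\delta$, then (ii) still follows and (i) is an additional smoothness requirement.
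\end{rmk}

For $l=0,\ldots,m$, let $\hg_l$ be the intercept in the least squares regression of $Y_j$ on $\xb_l(u_j)$, where
\[
\xb_l(u)=\big(1,\;u^{-\rho_c},\;u^{-\rho_c}\log u,\;\ldots,\;u^{-\rho_c}\log^{l-1}u\big)^\top\in\RR^{l+1}.
\]
Then $\hg_0$ is the Hill estimator and $\hg_1$ is the estimator of \citet{LN}. We show in the Appendix that, jointly in $l$ and with $W$ a standard Brownian motion, $\hg_l$ behaves like
\begin{equation}\label{approx}
\gamma+\sum_{i=0}^p\frac{b_i}{1-\rho_i}\{-q(\rho_i)\}^l+\frac{\gamma}{\sqrt k}W(s^{2l}),\qquad
q(\rho)=s\,\frac{\rho_c-\rho}{1-\rho-\rho_c},
\end{equation}
where $0^0=1$. Since $q(\rho_i)\ge0$, each bias term alternates in sign, and the bias can be cancelled by averaging with nonnegative weights. The weights depend on the unknown exponents. We avoid estimating them by using the value of a zero-sum game with a Hankel payoff matrix:
\begin{equation}\label{game}
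V(y_0,\ldots,y_m)=\min_{w}\max_{w'}\sum_{i=0}^p\sum_{j=0}^pw_iw'_j\,y_{d+i+j},
\end{equation}
where $w$ and $w'$ range over probability vectors in $\RR^{p+1}$. Computing $V$ is a linear program. For $m\le1$ we have $V(y)=y_m$. For $m=2$,
\begin{equation}\label{aitken}
V(y)=\begin{cases}
y_1+\dfrac{(y_0-y_1)(y_2-y_1)}{y_0-2y_1+y_2}&\text{if }(y_0-y_1)(y_2-y_1)>0,\\[2mm]
y_1&\text{otherwise}.
\end{cases}
\end{equation}
This is Aitken's formula, cut off in the same way as the harmonic limiter of \citet{vL}.

The bias left in the largest regression is estimated by $\widehat B=\hg_m-V(\hg_0,\ldots,\hg_m)$. For $\thb=(\gamma,\bm c)\in\RR\times\RR^m$, define the estimating functions
\[
\gb_j(\thb)=\xb_m(u_j)\{Y_j-\widehat B-\thb^\top\xb_m(u_j)\},\qquad j=1,\ldots,k,
\]
and the empirical log-likelihood
\[
\ell_E(\thb)=\sup\Big\{\sum_{j=1}^k\log\pi_j:\ \pi_j>0,\ \sum_{j=1}^k\pi_j=1,\ \sum_{j=1}^k\pi_j\gb_j(\thb)=\bm0\Big\},
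\]
with $\sup\emptyset=-\infty$. It takes its largest possible value, $-k\log k$, at the least squares solution. The maximum EL estimator of $\gamma$ is therefore
\begin{equation}\label{mele}
\hg_E=V(\hg_0,\ldots,\hg_m).
\end{equation}
Statistics may be defined arbitrarily when $X_{n,n-k}\le0$, an event whose probability tends to zero uniformly over $\FF_n$.

Our first theorem bounds the whole distribution of the absolute error by that of a centred normal variable. We write $\Phi$ and $\phi$ for the standard normal distribution function and density.

\begin{theorem}\label{t.est}
For every $m\ge0$ and $x>0$,
\[
\limsup_{n\to\infty}\sup_{F\in\FF_n}\PP_F\Big(\sqrt k\,\Big|\frac{\hg_E}{\gamma(F)}-1\Big|>s^mx\Big)\le2\{1-\Phi(x)\}.
\]
If $m\le1$, then $\sqrt k\{\hg_E/\gamma(F)-1\}\tod\mathcal N(0,s^{2m})$ uniformly over $\FF_n$.
\end{theorem}
This is proved in Appendix~\ref{a.est}.

The profile EL ratio and the associated confidence set are
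\[
R(\gamma)=-2\Big\{\sup_{\bm c}\ell_E(\gamma,\bm c)+k\log k\Big\},\qquad
\II_E(\alpha)=\{\gamma>0:R(\gamma)\le\chi^2_{1,1-\alpha}\}.
\]
As $\gamma$ is a scale parameter for the $Y_j$, we measure a set $\II\subset(0,\infty)$ by its relative length $|\II|=\int_{\II}d\gamma/\gamma$. The main result is the following uniform Wilks theorem.

\begin{theorem}\label{t.wilks}
For every $m\ge0$ and $x>0$,
\[
\lim_{n\to\infty}\sup_{F\in\FF_n}\PP_F\{R(\gamma(F))>x\}=\PP(\chi_1^2>x).
\]
Hence $\inf_{F\in\FF_n}\PP_F\{\gamma(F)\in\II_E(\alpha)\}\to1-\alpha$ for every $\alpha\in(0,1)$. Moreover,
\[
\sqrt k\,|\II_E(\alpha)|\to2z_{1-\alpha/2}\,s^m
\]
in probability, uniformly over $\FF_n$. If $m\le1$, then $R(\gamma(F))\tod\chi_1^2$ uniformly over $\FF_n$.
\end{theorem}
The proof is in Appendix~\ref{a.wilks}.

\begin{rmk}
For $m=1$ we have $\widehat B=0$, and $\hg_E$ and $R$ are the statistics of \citet{LN}. By Remark~\ref{r.class}, the case $m=1$ gives uniform versions of their two theorems. The case $m=2$ covers their second-order model when $\rho\le\rho_c$ is unknown and the bias is not negligible.
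\end{rmk}

The constant $s^m$ cannot be improved by any method, even one that uses the entire sample. Confidence sets are assumed to be jointly measurable in the data and the parameter.

\begin{theorem}\label{t.lower}
Let $m\ge0$.
\begin{enumerate}
\item[(a)] For any estimators $\widetilde\gamma_n$ and any $x>0$,
\[
\liminf_{n\to\infty}\sup_{F\in\FF_n}\PP_F\Big(\sqrt k\,\Big|\frac{\widetilde\gamma_n}{\gamma(F)}-1\Big|>s^mx\Big)\ge2\{1-\Phi(x)\}.
\]
\item[(b)] For any confidence sets $\II_n$ with $\liminf_n\inf_{F\in\FF_n}\PP_F\{\gamma(F)\in\II_n\}\ge1-\alpha$,
\[
\liminf_{n\to\infty}\sup_{F\in\FF_n}\sqrt k\,\EE_F|\II_n|\ge2z_{1-\alpha/2}\,s^m.
\]
\end{enumerate}
Both statements remain true if the remainder in (ii) is required to vanish and the exponents are confined to $[\rho_-,\rho_c]$, for any $\rho_-<\rho_c$.
\end{theorem}
The proof is in Appendix~\ref{a.lower}.

\begin{rmk}
The interval $\{\gamma>0:\sqrt k|\hg_E/\gamma-1|\le z_{1-\alpha/2}s^m\}$ is uniformly valid by Theorem~\ref{t.est}. For every sample its relative length is at most $\{2z_{1-\alpha/2}s^m+o(1)\}/\sqrt k$. So the bound in (b) is exactly the minimax expected length. Part (b) also excludes a uniformly valid set with $\sqrt k|\II_n|\le c+o_p(1)$ uniformly for a smaller constant $c$, since such a set could be replaced by the empty set whenever it is too long.
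\end{rmk}

For $m\ge2$ the coverage of $\II_E(\alpha)$ exceeds $1-\alpha$ at some distributions. This is unavoidable: a $\chi^2_1$ limit along every sequence in $\FF_n$ is incompatible with intervals of length $O_p(k^{-1/2})$.

\begin{proposition}\label{p.similar}
Let $m\ge2$ and $\alpha<1/2$. Suppose that intervals $\II_n$ satisfy $\PP_F\{\gamma(F)\in\II_n\}\to1-\alpha$ uniformly over $\FF_n$. Then, for every $M>0$,
\[
\liminf_{n\to\infty}\sup_{F\in\FF_n}\PP_F(\sqrt k\,|\II_n|>M)\ge1-2\alpha.
\]
\end{proposition}
The proof is in Appendix~\ref{a.similar}.

\section{Tuning and comparisons}\label{s.comp}

\subsection{Choice of the canonical value $\rho_c$}

Here $\rho_c$ is an upper bound on the exponents. Some such bound is needed, because the constant in Theorem~\ref{t.lower} diverges as $\rho_c\uparrow0$. When the bias is large, however, the data reveal its exponent and a cautious bound can be tightened. We show this for $m=2$.

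Fix $\rho_-<\rho_c$ and a sequence $a_n\to\infty$, which may grow arbitrarily slowly. The function $q$ in \eqref{approx} is strictly decreasing on $(-\infty,\rho_c]$. Define $\widetilde\rho\in[\rho_-,\rho_c]$ by
\begin{equation}\label{rhotilde}
q(\widetilde\rho)=\min\Big\{q(\rho_-),\ \frac{(|\hg_2-\hg_1|-a_n\hg_0/\sqrt k)_+}{|\hg_0-\hg_1|}\Big\},
\end{equation}
and set $\widetilde\rho=\rho_c$ if $\hg_0=\hg_1$. Ratios of differences of estimators were used to estimate $\rho$ by \citet{FGH}. The threshold in \eqref{rhotilde} turns such a ratio into an upper bound. Let $\hg_E^*$, $R^*$ and $\II_E^*$ be computed with $\widetilde\rho$ in place of $\rho_c$.

\begin{theorem}\label{t.adapt}
Let $m=2$. Along every sequence $F_n\in\FF_n$ for which (ii) holds with $\rho_1\in[\rho_-,\rho_c]$, and with $\gamma=\gamma(F_n)$,
\[
\limsup_{n\to\infty}\PP\{R^*(\gamma)>x\}\le\PP(\chi_1^2>x)\quad(x>0),\qquad
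\sqrt k\,|\II_E^*(\alpha)|\le2z_{1-\alpha/2}s^2+o_p(1).
\]
If in addition $\rho_1\to\rho<\rho_c$ and $\sqrt k|b_1|/(\gamma a_n)\to\infty$, then
\[
\sqrt k(\hg_E^*/\gamma-1)\tod\mathcal N\big(0,(1-1/\rho)^4\big),\qquad R^*(\gamma)\tod\chi_1^2,
\]
and $\sqrt k\,|\II^*_E(\alpha)|\to2z_{1-\alpha/2}(1-1/\rho)^2$ in probability.
\end{theorem}

The proof is in Appendix~\ref{a.adapt}. The variance $(1-1/\rho)^4$ is the information bound for $\log\gamma$ when the coefficient and the exponent are both unknown \citep[Theorem 6(c)]{Zhou}. Thus one interval is uniformly valid and minimax, and is also exact and efficient at the true exponent when the bias is large.

\subsection{Comparison of confidence interval constructions}

Condition $(R_{2p})$ holds, for a suitable $\eps_n$, whenever
\begin{equation}\label{hall}
\frac{xL'(x)}{L(x)}=\sum_{i=1}^pc_ix^{\rho_i}+O(x^{-\tau}),\qquad\rho_i\le\rho_c,\qquad\sqrt k\,(n/k)^{-\tau}\to0.
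\end{equation}
This follows by integration, with $b_i=c_ix_n^{\rho_i}$. For a Burr distribution, $\log L(x)$ is a multiple of $\log(1-x^\rho)$, so one can take $\tau=(p+1)|\rho|$ for every $p$. If $\rho=-1/2\le\rho_c$, the orders $m=2$ and $m=4$ give lengths $n^{-1/3}$ and $n^{-3/8}$, up to an arbitrarily slowly growing factor. Under the requirement $\sqrt k\,b_{n,k}\to0$ the length is of larger order than $n^{-1/4}$.

At a given $k$, the interval of \citet{LN} is shorter than ours with $m=2$ by the factor $s$. By Lemma~\ref{l.exp}, however, its centre has the bias $-b_1q(\rho_1)/(1-\rho_1)$, so its worst-case coverage under $(R_2)$ tends to zero. Theorems~\ref{t.wilks} and~\ref{t.lower} show that $s$ is exactly the price of repairing this.

The faster rates above are also reached by \citet{Zhou}, whose one-term class satisfies \eqref{hall} uniformly, with $p=1$, under the rate condition of Theorem~3 there. Relative to that work, we obtain the exact worst-case coverage, the minimax constant over the whole parameter space for actual samples, and any number of unrelated exponents. Minimaxity concerns the worst case, and Zhou's union of intervals can be shorter than $\II_E(\alpha)$ when the bias is small.

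\section{Conclusion}\label{s.concl}

Chi-squared calibration of bias-corrected EL does not require the bias to be negligible or its exponents to be identifiable. After the correction \eqref{game}, the calibration is uniformly valid. Each unknown coefficient and each unknown exponent multiplies the length by $1-1/\rho_c$, and no procedure pays less in the worst case.

The results are asymptotic, and we have not studied finite sample performance. Optimality refers to a given $k$, which must be small enough for the remainder in (ii) to be negligible. We have not determined the minimax constant for the finite array of \citet{Zhou}, or for the smaller model in which $p\ge2$ exponents are known to be multiples of one another. Our intervals remain valid in the latter model.

\appendix
\section{Proofs}

Put $\beta_c=-\rho_c$. We write $\|\cdot\|$ for the norm of $L^2(0,1)$ and $\bm e_1$ for the first unit vector. In Appendices~\ref{a.aux}--\ref{a.wilks}, all order symbols are uniform over $\FF_n$. The procedure is equivariant under rescaling of the $Y_j$. For the upper bounds we may therefore divide $Y_j$, $\log L$ and the $b_i$ by $\gamma$, and assume that $\gamma=1$.

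\subsection{Auxiliary results}\label{a.aux}

The first lemma is the source of the exact constant.

\begin{lemma}\label{l.refl}
Let $W$ be a standard Brownian motion, let $0<t_0<\dots<t_m$, and put $\bm W=(W(t_l))_{l=0}^m$. Suppose that $G:\RR^{m+1}\to\RR$ satisfies $G(\bm0)=0$ and
\begin{equation}\label{top}
G(y)-G(y')\le\max_l(y_l-y_l')\qquad\text{for all }y,y'.
\end{equation}
Then $\PP(|G(\bm W)|>x)\le\PP(|W(t_m)|>x)$ for every $x>0$.
\end{lemma}

\begin{proof}
Let $T$ be the first time at which $W$ hits $x$, and set
\[
W'(t)=\begin{cases}-W(t),&t\le T,\\ W(t)-2x,&t>T.\end{cases}
\]
By the reflection principle, $W'$ is a standard Brownian motion. Define $\bm W'$ accordingly. Since $W(t)-W'(t)=2W(t\wedge T)\le2x$, \eqref{top} gives $G(\bm W)-G(\bm W')\le2x$. The events $\{G(\bm W)>x\}$ and $\{G(\bm W')<-x\}$ are therefore disjoint.

If $T>t_m$, then comparison with $\bm0$ in \eqref{top} shows that $G(\bm W)$ and $-G(\bm W')$ are both at most $\max_lW(t_l)<x$. So both events are contained in $\{T\le t_m\}$, and
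\[
\PP(|G(\bm W)|>x)=\PP(G(\bm W)>x)+\PP(G(\bm W')<-x)\le\PP(T\le t_m)=\PP(|W(t_m)|>x).\qedhere
\]
\end{proof}

\begin{lemma}\label{l.kernel}
Let $\beta_1,\ldots,\beta_l$ be positive numbers, called nodes. Let $\xb(u)$ consist of the function $1$ followed by the functions $u^\beta\log^iu$, $0\le i<\nu$, for each value $\beta$ that occurs $\nu$ times among the nodes. Put $\Gamma=\int_0^1\xb\xb^\top du$ and $K=\bm e_1^\top\Gamma^{-1}\xb$. Then, for $\beta\ge0$,
\[
\int_0^1K(u)u^\beta du=\frac1{1+\beta}\prod_{i=1}^l\frac{(1+\beta_i)(\beta_i-\beta)}{\beta_i(1+\beta+\beta_i)},\qquad
\|K\|^2=K(0+)=(\Gamma^{-1})_{11}=\prod_{i=1}^l\Big(1+\frac1{\beta_i}\Big)^2.
\]
\end{lemma}

\begin{proof}
We have $\int_0^1u^a\log^iu\,du=(-1)^ii!(1+a)^{-i-1}$. The integral in the statement is thus a polynomial in $\beta$ of degree at most $l$, divided by $(1+\beta)\prod_i(1+\beta+\beta_i)$. Because $\int_0^1K\xb\,du=\bm e_1$, it equals $1$ at $\beta=0$ and vanishes at the nodes, with multiplicity. This gives the first formula.

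The constant term of $K$ is $K(0+)=(\Gamma^{-1})_{11}$. It equals the residue of this rational function at $\beta=-1$, which is the stated product. Finally, $\int_0^1K\psi\,du=\psi(0+)$ for every $\psi$ in the span of $\xb$, and in particular for $\psi=K$.
\end{proof}

Let $\Gamma_l$ and $K_l$ correspond to $\xb_l$, that is, to $l$ nodes equal to $\beta_c$. The lemma and the last sentence of its proof give
\begin{equation}\label{kern}
\int_0^1K_l(u)u^{-\rho}du=\frac{\{-q(\rho)\}^l}{1-\rho},\qquad\int_0^1K_lK_{l'}\,du=s^{2\min(l,l')}.
\end{equation}

We may write $X_{n,n-j+1}=F^{-1}(1-e^{-\xi_j}/x_n)$, where $\xi_j+\log x_n$ is the $j$th largest of $n$ independent standard exponential variables. By R\'enyi's representation, the variables $E_j=j(\xi_j-\xi_{j+1})$ are independent and standard exponential, and $\xi_{k+1}$ has mean $O(1/k)$ and variance at most $1/k$. None of these variables depends on $F$. Put
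\[
Z_{n,l}=\frac1{\sqrt k}\sum_{j=1}^kK_l(u_j)(E_j-1),\qquad
\mu_l=\sqrt k\sum_{i=0}^p\frac{b_i}{1-\rho_i}\{-q(\rho_i)\}^l.
\]
The kernels are bounded and continuous, so Lindeberg's theorem and \eqref{kern} yield
\begin{equation}\label{clt}
\bm Z_n=(Z_{n,l})_{l=0}^m\tod\bm W=(W(s^{2l}))_{l=0}^m.
\end{equation}

\begin{lemma}\label{l.exp}
Let $\gamma=1$. Then $\sqrt k(\hg_l-1)=\mu_l+Z_{n,l}+o_p(1)$ for $0\le l\le m$. The residuals $\widehat e_j$ of each of these regressions satisfy $\max_{j\le k}|\widehat e_j-(E_j-1)|/(E_j+1)=o_p(1)$.
\end{lemma}

\begin{proof}
We work on the event $\xi_{k+1}\ge-\log2$, whose probability tends to one. For $x\ge-\log2$ put $f(x)=\log\{L(x_ne^x)/L(x_n)\}$. Then $Y_j=E_j+j\{f(\xi_j)-f(\xi_{j+1})\}$, and (i) gives
\begin{equation}\label{YE}
|Y_j-E_j|\le\eps_n(E_j+1).
\end{equation}
The function $\bar f(x)=\inf_{x'\ge-\log2}\{f(x')+\eps_n|x-x'|\}$ is $\eps_n$-Lipschitz, and $|f-\bar f|\le\eps_n/k$ by (i).

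Let $\psi$ be a component of $\xb_m$, and put $\Psi(u)=u\psi(u)$. This function is Lipschitz on $[0,1]$, with $\Psi(0)=0$. Let $N(x)=\#\{j\le n:\xi_j>x\}/(k+1)$, so that $N=u_j$ on $[\xi_{j+1},\xi_j)$. Summation by parts, applied to $f-\bar f$, gives
\[
\frac1{k+1}\sum_{j=1}^k\psi(u_j)(Y_j-E_j)=\sum_{j=1}^k\Psi(u_j)\{f(\xi_j)-f(\xi_{j+1})\}
=\int_{\xi_{k+1}}^\infty\Psi(N(x))\bar f'(x)\,dx+O(\eps_n/k).
\]
For $x\ge0$ the variable $(k+1)N(x)$ is binomial with mean $ke^{-x}$. Hence $\EE|N(x)-e^{-x}|\le2k^{-1/2}e^{-x/2}$. Together with $|\bar f'|\le\eps_n$ and $\xi_{k+1}=O_p(k^{-1/2})$, this shows that the last integral equals
\[
\int_0^\infty\Psi(e^{-x})\bar f'(x)\,dx+O_p(\eps_nk^{-1/2}).
\]

Put $\eta(u)=\sum_ib_iu^{-\rho_i}$. By (ii), $|\bar f(x)-\int_0^x\eta(e^{-v})dv|\le2\eps_nk^{-1/2}$ for $x\ge0$. Integration by parts therefore gives
\[
\int_0^\infty\Psi(e^{-x})\bar f'(x)\,dx=\int_0^1\psi\eta\,du+O(\eps_nk^{-1/2}).
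\]
In particular, $\int_0^1\psi\eta\,du=O(\eps_n)$.

The regressors have bounded variation, so $(k+1)^{-1}\sum_j\xb_l(u_j)\xb_l(u_j)^\top=\Gamma_l+O(1/k)$. The coefficient vector of the $l$th regression is consequently
\[
\bm e_1+\Gamma_l^{-1}\Big\{\int_0^1\xb_l\eta\,du+\frac1k\sum_{j=1}^k\xb_l(u_j)(E_j-1)\Big\}+o_p(k^{-1/2}).
\]
Its first coordinate and \eqref{kern} give the first claim. The whole vector is $\bm e_1+o_p(1)$, which with \eqref{YE} gives the second.
\end{proof}

\subsection{Proof of Theorem~\ref{t.est}}\label{a.est}

\begin{proof}
By \eqref{game}, $V$ is nondecreasing in each coordinate, and $V(ay+c\bm1)=aV(y)+c$ for $a>0$ and $c\in\RR$. It therefore satisfies \eqref{top} and is $1$-Lipschitz in the maximum norm. With $\bm\mu=(\mu_l)_{l=0}^m$, Lemma~\ref{l.exp} gives
\begin{equation}\label{rep}
\sqrt k(\hg_E-1)=V(\bm\mu+\bm Z_n)+o_p(1).
\end{equation}

We claim that $V(\bm\mu)=0$. Define $w^\circ$ by
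\[
\sum_{j=0}^pw_j^\circ z^j=\prod_{i=1}^p\frac{z+q(\rho_i)}{1+q(\rho_i)}.
\]
It is a probability vector, because $q(\rho_i)\ge0$. The term with coefficient $b_0$ does not contribute to $\mu_l$ for $l\ge d$: if $d=0$ then $b_0=0$, and if $d=1$ we use $q(\rho_c)=0$. The polynomial vanishes at $-q(\rho_1),\ldots,-q(\rho_p)$, so
\[
\sum_{j=0}^pw_j^\circ\mu_{d+i+j}=0,\qquad i=0,\ldots,p.
\]
Taking $w=w^\circ$ in \eqref{game} gives $V(\bm\mu)\le0$, and taking $w'=w^\circ$ gives $V(\bm\mu)\ge0$.

Lemma~\ref{l.refl} now applies to $G(y)=V(\bm\mu+y)$ with $t_l=s^{2l}$. For every $F\in\FF_n$ and $x>0$,
\[
\PP(|V(\bm\mu+\bm W)|>s^mx)\le2\{1-\Phi(x)\}.
\]
By \eqref{clt} and Skorokhod's theorem, there are versions with $\bm Z_n\to\bm W$ almost surely, and they do not depend on $F$. For these versions $\sup_{\bm\mu}|V(\bm\mu+\bm Z_n)-V(\bm\mu+\bm W)|\to0$. The first assertion follows from \eqref{rep} and the continuity of $\Phi$. If $m\le1$, then $V(\bm\mu+\bm Z_n)=Z_{n,m}$, which gives the second.
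\end{proof}

\subsection{Proof of Theorem~\ref{t.wilks}}\label{a.wilks}

\begin{proof}
We use the usual expansion of EL for a linear model \citep{Owen}, together with a global bound that justifies profiling. Let $\widehat\thb$ solve $\sum_j\gb_j(\thb)=\bm0$. Its first coordinate is $\hg_E$. For $\tb\in\RR^{m+1}$ write
\[
\gb_j=\gb_j(\widehat\thb+\tb/\sqrt k)=\xb_m(u_j)\{\widehat e_j-k^{-1/2}\tb^\top\xb_m(u_j)\},\qquad
D(\tb)=-2\{\ell_E(\widehat\thb+\tb/\sqrt k)+k\log k\},
\]
where the $\widehat e_j$ are the residuals of the $m$th regression. Note that $\widehat B$ has cancelled. The normal equations give $k^{-1/2}\sum_j\gb_j=-\{\Gamma_m+o(1)\}\tb$.

If all $1+\bm\lambda^\top\gb_j$ are positive, then Jensen's inequality gives $\sum_j\log\{k\pi_j(1+\bm\lambda^\top\gb_j)\}\le0$ for all feasible weights $\pi_j$. Hence
\begin{equation}\label{dual}
D(\tb)\ge2\sum_{j=1}^k\log(1+\bm\lambda^\top\gb_j).
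\end{equation}
Equality holds at a stationary point $\bm\lambda$ of the right-hand side, since the weights $\pi_j=1/\{k(1+\bm\lambda^\top\gb_j)\}$ are then feasible.

By Lemma~\ref{l.exp} and Chebyshev's inequality, $\max_j|\gb_j|=O_p(\log k)$ and $k^{-1}\sum_j\gb_j\gb_j^\top=\Gamma_m+o_p(1)$, uniformly for bounded $\tb$. With $\bm\lambda=\bm y/\sqrt k$, the right-hand side of \eqref{dual} is thus
\[
-2\bm y^\top\Gamma_m\tb-\bm y^\top\Gamma_m\bm y+o_p(1),
\]
uniformly for bounded $\bm y$ and $\tb$. With probability tending to one, its maximum over $|\bm y+\tb|\le1$ is attained in the interior, at a stationary point. Therefore
\begin{equation}\label{local}
D(\tb)=\tb^\top\Gamma_m\tb+o_p(1)\qquad\text{uniformly for bounded }\tb.
\end{equation}

For arbitrary $\tb\neq\bm0$, take $\bm\lambda$ in the direction of $\sum_j\gb_j$, with length $\frac12(\sum_j|\gb_j|^2)^{-1/2}$. Then $|\bm\lambda^\top\gb_j|\le1/2$, and $\log(1+x)\ge x-x^2$ in this range. With probability tending to one, $\sum_j|\gb_j|^2\le C(k+|\tb|^2)$ for all $\tb$ and some constant $C$. On that event \eqref{dual} gives, for some $c>0$,
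\begin{equation}\label{global}
D(\tb)\ge\frac{|\sum_j\gb_j|}{(\sum_j|\gb_j|^2)^{1/2}}-\frac12\ge c\min(|\tb|,\sqrt k)-\frac12 .
\end{equation}

The minimum of $\tb^\top\Gamma_m\tb$ over vectors with first coordinate $t$ is $t^2/(\Gamma_m^{-1})_{11}=t^2/s^{2m}$. By \eqref{local} and \eqref{global},
\begin{equation}\label{profile}
R(\hg_E+t/\sqrt k)=t^2/s^{2m}+o_p(1)\qquad\text{uniformly for bounded }t,
\end{equation}
and all points of $\II_E(\alpha)$ lie within $O_p(k^{-1/2})$ of $\hg_E$. Theorem~\ref{t.est} gives $\sqrt k(\hg_E-1)=O_p(1)$. The claim about the length follows, and so does
\[
R(1)=k(\hg_E-1)^2/s^{2m}+o_p(1).
\]
The remaining assertions follow from Theorem~\ref{t.est} and from Theorem~\ref{t.lower}(a), which is proved independently below.
\end{proof}

\subsection{Proof of Theorem~\ref{t.lower}}\label{a.lower}

Let $\mathcal G$ be the space of finite linear combinations of the functions $u^\beta$, $\beta\ge0$. For $g\in\mathcal G$ and large $n$, define $F_g$ by
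\[
F_g^{-1}(1-1/x)=x\exp\Big\{\frac1{\sqrt k}\int_0^{(\log(x/x_n))_+}g(e^{-v})\,dv\Big\},\qquad x>1.
\]
Its tail index is $1+g(0+)/\sqrt k$. It satisfies (i) for large $n$, because $\sqrt k\,\eps_n\to\infty$. It satisfies (ii) with zero remainder if the nonconstant terms of $g$ are of the number and form allowed there. Let $Q_g$ be the law on $C[0,1]$ with density $\exp(\int_0^1g\,dW-\|g\|^2/2)$ relative to Wiener measure. The next lemma is a simple form of the white noise approximation of \citet{Drees}.

\begin{lemma}\label{l.lan}
Let $\varphi_n$ be statistics with values in $[0,1]$. Every subsequence has a further subsequence along which $\EE_{F_g}\varphi_n\to\int\varphi\,dQ_g$ for all $g\in\mathcal G$, for some measurable $\varphi:C[0,1]\to[0,1]$.
\end{lemma}

\begin{proof}
The distributions $F_g$ agree below $x_n$. Under each of them the number of observations above $x_n$ is binomial with mean $k$. The corresponding values $\log(X_i/x_n)$ are conditionally independent and distributed as $E+tH(E)$, where $E$ is standard exponential, $t=k^{-1/2}$ and $H(v)=\int_0^vg(e^{-w})dw$. Their density is
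\[
f_t(y)=\frac{e^{-v}}{1+tH'(v)},\qquad\text{where }y=v+tH(v).
\]
For small $|t|$, the derivative $\partial_t\log f_t(y)$ is continuous in $t$ and bounded by $C(1+y)$, and $f_t(y)\le Ce^{-y/2}$. The Fisher information is thus continuous, and the family is differentiable in quadratic mean \citep[Lemma 7.6]{vdV}. Its score at $t=0$ is $H-H'$, and integration by parts gives $\int_0^\infty(H-H')^2e^{-y}dy=\|g\|^2$.

Apply the likelihood expansion for such families \citep[Theorem 7.2]{vdV} conditionally on the number of exceedances. Under $F_0$, the log-likelihood ratio of the sample for $F_g$ against $F_0$ equals
\[
\Delta_n(g)-\|g\|^2/2+o_p(1).
\]
Here $\Delta_n(g)$ is $k^{-1/2}$ times the sum of the scores. It is linear in $g$, has second moment $\|g\|^2$, and converges in law to $\mathcal N(0,\|g\|^2)$.

Choose a subsequence along which $(\varphi_n,\Delta_n(1),\Delta_n(u),\Delta_n(u^2),\ldots)$ converges in law under $F_0$. The limit has the form $(\varphi_\infty,\int dW,\int u\,dW,\ldots)$ for a Brownian motion $W$. Polynomials are dense in $L^2(0,1)$, so $(\varphi_n,\Delta_n(g))\tod(\varphi_\infty,\int g\,dW)$ for every $g\in\mathcal G$. Le Cam's third lemma gives the claim with $\varphi=\EE(\varphi_\infty\mid W)$.
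\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.lower}]
Fix $z>0$ and put $\kappa=\phi(z)/s^m$. For arbitrary random sets $\II_n$ define
\[
r_n=\sup_{F\in\FF_n}\big[\PP_F\{\gamma(F)\notin\II_n\}+\kappa\sqrt k\,\EE_F|\II_n|\big].
\]
It suffices to prove that
\begin{equation}\label{risk}
\liminf_{n\to\infty}r_n\ge2\{1-\Phi(z)\}+2z\phi(z).
\end{equation}
Indeed, (b) follows by taking $z=z_{1-\alpha/2}$. For (a), take $z=x$ and $\II_n=\{\gamma>0:\sqrt k|\widetilde\gamma_n/\gamma-1|\le s^mx\}$, which satisfies $\sqrt k|\II_n|\le2s^mx+o(1)$.

Choose distinct $\beta_1,\ldots,\beta_p>\beta_c$. Let $K$ be the kernel of Lemma~\ref{l.kernel} with each $\beta_i$ as a double node and, if $d=1$, with $\beta_c$ as a simple node. Put $\sigma=\|K\|=s^d\prod_{i=1}^p(1+1/\beta_i)^2$. Then
\[
g^*(u):=\frac{K(u)}{\sigma^2}=1+c_0u^{\beta_c}+\sum_{i=1}^p(c_i+c_i'\log u)u^{\beta_i},\qquad\|g^*\|=1/\sigma,
\]
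for suitable constants, with $c_0=0$ if $d=0$. Fix $A>0$. For a large constant $\Lambda$ and $|a|\le A$, let
\[
g_a(u)=a+ac_0u^{\beta_c}+\sum_{i=1}^p(\Lambda+ac_i)\,u^{\beta_i+ac_i'/\Lambda}.
\]
For large $n$, all the $F_{g_a}$ belong to $\FF_n$, and they have tail indices $\gamma_a=1+a/\sqrt k$. Taylor's formula gives $\sup_{|a|\le A}\|g_a-g_0-ag^*\|=O(1/\Lambda)$.

Write $\PP_a$ for probability under $F_{g_a}$. We have $\sqrt k|\II_n|\ge\{1+o(1)\}\int_{-A}^A\bm1\{\gamma_{a'}\in\II_n\}\,da'$. Averaging over $a$ and using Fubini's theorem, we get
\[
r_n\ge\frac1{2A}\int_{-A}^A\Big[\PP_{a'}(\gamma_{a'}\notin\II_n)+\kappa\int_{-A}^A\PP_a(\gamma_{a'}\in\II_n)\,da\Big]da'-o(1).
\]
Fix $a'$. By Lemma~\ref{l.lan} and dominated convergence, the lower limit of the bracket is at least
\[
\inf_{0\le\varphi\le1}\Big[\int(1-\varphi)\,dQ_{g_{a'}}+\kappa\int_{-A}^A\int\varphi\,dQ_{g_a}\,da\Big].
\]
The total variation distance between $Q_g$ and $Q_{g'}$ is at most $\|g-g'\|$. Replacing every $g_a$ by $g_0+ag^*$ therefore changes the infimum by $O(1/\Lambda)$, uniformly in $a'$. The family $Q_{g_0+ag^*}$ has a sufficient statistic with law $\mathcal N(a,\sigma^2)$. Writing $\phi_\sigma$ for the $\mathcal N(0,\sigma^2)$ density, the infimum for this family is
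\[
\int_\RR\min\Big\{\phi_\sigma(y-a'),\ \kappa\int_{-A}^A\phi_\sigma(y-a)\,da\Big\}dy.
\]
This tends to $\int_\RR\min\{\phi_\sigma(y),\kappa\}\,dy$ as $A-|a'|\to\infty$.

Now apply Fatou's lemma in $a'$. Let $\Lambda\to\infty$, then $A\to\infty$, and finally $\beta_i\downarrow\beta_c$ for all $i$, so that $\sigma\to s^m$. We obtain
\[
\liminf_{n\to\infty}r_n\ge\int_\RR\min\{\phi_{s^m}(y),\kappa\}\,dy=2\{1-\Phi(z)\}+2z\phi(z),
\]
which is \eqref{risk}. The distributions used have zero remainder and exponents arbitrarily close to $\rho_c$. This proves the last assertion of the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{p.similar}}\label{a.similar}

\begin{proof}
Put $\lambda=2M$, and apply Lemma~\ref{l.lan} to $\varphi_n=\bm1\{1\in\II_n\}$, starting from an arbitrary subsequence. For $g(u)=\lambda u^\beta$ with $\beta\ge0$, the probability $\PP_{F_g}(1\in\II_n)$ converges to
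\[
J(\beta)=\EE\Big[\varphi(W)\exp\Big\{\lambda\int_0^1u^\beta dW-\frac{\lambda^2}{2(2\beta+1)}\Big\}\Big].
\]
The map $\beta\mapsto u^\beta$ is holomorphic from $\{\operatorname{Re}\beta>-1/2\}$ into complex $L^2(0,1)$. The map $g\mapsto\exp(\int g\,dW-\frac12\int g^2du)$ is holomorphic from that space into $L^2(\PP)$, by its Wiener chaos expansion. Hence $J$ is holomorphic on the half-plane.

For real $\beta\ge\beta_c$, the distribution $F_g$ eventually belongs to $\FF_n$ and has tail index $1$, so $J(\beta)=1-\alpha$. By the identity theorem, $J(0)=1-\alpha$. The distribution with $g\equiv\lambda$ also eventually belongs to $\FF_n$, and its tail index is $1+\lambda/\sqrt k$. Under it, $\II_n$ contains both $1$ and $1+\lambda/\sqrt k$ with probability at least $1-2\alpha-o(1)$. On that event $\sqrt k|\II_n|>M$ for large $n$.
\end{proof}

\subsection{Proof of Theorem~\ref{t.adapt}}\label{a.adapt}

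\begin{proof}
Take $\gamma=1$. We first note that Lemma~\ref{l.exp} and \eqref{local}--\eqref{profile} extend to a random canonical value $\widetilde\rho$ that converges in probability to a constant $\bar\rho<0$. In this extension $\bm\mu$ is computed at $\widetilde\rho$, while $\bm Z_n$, $\Gamma_m$ and $s$ are computed at $\bar\rho$.

To see this, observe that their proofs do not use the inequalities $\rho_i\le\rho_c$. The error bounds depend on the regressors $\psi$ only through $\sup|\psi|$, $\sup|u\psi'(u)|$, their total variations and the matrices $\Gamma_l^{-1}$. All of these are locally bounded in the canonical value. The regressors and kernels are also continuous in that value, both in the supremum norm and in total variation. Summation by parts and the bound $\max_{j\le k}|\sum_{i\le j}(E_i-1)|=O_p(\sqrt k)$ then show that replacing $\widetilde\rho$ by $\bar\rho$ changes $\bm Z_n$ by $o_p(1)$.

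Put $q_n=q(\rho_1)\in[0,s)$ and $\Lambda_n=\sqrt k|b_1|(1+q_n)/(1-\rho_1)$. By Lemma~\ref{l.exp},
\[
\sqrt k|\hg_0-\hg_1|=\Lambda_n+O_p(1),\qquad\sqrt k|\hg_2-\hg_1|=\Lambda_nq_n+O_p(1),\qquad\hg_0=1+o_p(1).
\]
It suffices to consider subsequences along which $\rho_1\to\rho$ and both $\Lambda_nq_n$ and $\Lambda_n/a_n$ converge in $[0,\infty]$. If $\Lambda_nq_n$ is bounded, then $\PP(\widetilde\rho=\rho_c)\to1$ and Theorem~\ref{t.wilks} applies.

Suppose now that $\Lambda_nq_n\to\infty$, so that $\Lambda_n\to\infty$. Since $q_n\le q(\rho_-)$, \eqref{rhotilde} gives
\[
\Lambda_n\{q_n-q(\widetilde\rho)\}=\min(\Lambda_nq_n,\,a_n\hg_0)+O_p(1).
\]
The derivative of $q$ is negative and continuous on $[\rho_-,\rho_c]$. Hence, in probability, $\Lambda_n(\widetilde\rho-\rho_1)\to+\infty$ and $\widetilde\rho$ converges to a constant $\bar\rho\in[\rho,\rho_c]$. If $\Lambda_n/a_n\to\infty$, then $\bar\rho=\rho$.

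At the canonical value $\widetilde\rho$ we have
\[
\mu_l=\frac{\sqrt k\,b_1}{1-\rho_1}(-\widetilde q)^l,\qquad
\widetilde q=\Big(1-\frac1{\widetilde\rho}\Big)\frac{\widetilde\rho-\rho_1}{1-\rho_1-\widetilde\rho}.
\]
Here $\widetilde q$ converges in probability to a constant $\bar q\ge0$, and $\Lambda_n\widetilde q\to+\infty$. Thus $V(\bm\mu)=0$ with probability tending to one. The differences $\mu_2-\mu_1$ and $\mu_0-\mu_1$ diverge in absolute value, have the same sign, and have ratio $\widetilde q$. On the segment from $\bm\mu$ to $\bm\mu+\bm Z_n$, the first case of \eqref{aitken} therefore applies, and the gradient of $V$ converges uniformly to $(\bar q^2,2\bar q,1)/(1+\bar q)^2$. The mean value theorem gives
\[
\sqrt k(\hg_E^*-1)=\frac{\bar q^2Z_{n,0}+2\bar qZ_{n,1}+Z_{n,2}}{(1+\bar q)^2}+o_p(1).
\]

Put $\bar s=1-1/\bar\rho\le s$. The right-hand side is a convex combination of the $Z_{n,l}$, up to $o_p(1)$. By \eqref{clt} it has a centred normal limit with standard deviation at most $\bar s^2$, with equality when $\bar q=0$. By \eqref{global} and \eqref{profile},
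\[
R^*(1)=k(\hg_E^*-1)^2/\bar s^4+o_p(1),\qquad\sqrt k\,|\II_E^*(\alpha)|=2z_{1-\alpha/2}\bar s^2+o_p(1).
\]
This proves the first part. Under the additional assumptions, $\Lambda_nq_n\to\infty$ and $\Lambda_n/a_n\to\infty$. Then $\bar\rho=\rho$ and $\bar q=0$, which proves the second part.
\end{proof}

\end{document}
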